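\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}

\title{\textbf{The Cost of Depth in Ising Machines\\ Without Frustration or Without Extra Spins}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep sign network can be run on Ising hardware by weakening its couplings geometrically from layer to layer. Moore asked whether this exponential cost can be avoided. We measure the cost of a circuit as the total coupling strength at its inputs divided by the free energy margin at its output. A network whose pre-activations have magnitude at least one can be implemented at zero temperature at cost at most $P$, its weighted number of input--output paths. For every $\epsilon>0$, we construct networks with $P$ exponential in the depth that require cost $P^{1-\epsilon}$, in each of two settings. In the first, the circuit is unfrustrated, but its temperature, graph and number of spins are arbitrary, and only its output must be correct. In the second, the signs and graph are arbitrary, but the temperature is zero, there is one spin per neuron, and the activations must form a ground state. When frustration and extra spins are both allowed, a standard penalty construction removes the dependence on depth for these networks.
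\end{abstract}

\section{Introduction}

A wire in a neural network carries information in one direction. A coupling in an Ising machine pulls equally on both of its ends. Any attempt to run a network on such a machine must therefore keep the later layers from disturbing the earlier ones. Moore \cite{moore} does this with a \emph{temperature gradient}: the weights of layer $\ell$ are copied into the Hamiltonian with a factor $\delta^{\ell-1}$. He proves that for small $\delta$ the ground state reproduces any sign network with nonzero pre-activations. He also proposes reading the signs of thermal averages, which allows circuits to operate at positive temperature.

The gradient is expensive, because hardware offers only a small range of coupling strengths. In his conclusions, Moore notes that specially designed logic gates permit linear scaling, and asks whether something similar is possible for general networks. One could retune the couplings, add bonds, add auxiliary spins, or change the temperature. This paper determines how little these changes achieve in the worst case, unless extra spins and frustration are used together.

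\subsection{Main Results}

The \emph{drive} $D$ of a circuit is the total strength of the couplings between its inputs and its other spins. Its \emph{margin} $\gamma$ is half the smallest free energy advantage of the correct output (Section~\ref{sec:setup}). We first adjust the gradient neuron by neuron. For a network with pre-activations of magnitude at least one, this gives $D/\gamma\le P$ at zero temperature, where $P$ is the path norm (Proposition~\ref{prop:upper}). The resulting circuit keeps the graph and signs of the network. For depth $L$, width $w$ and weights in $\{-1,0,1\}$, we have $P\le w^L$.

Our first main result is that no unfrustrated circuit does substantially better (Theorem~\ref{thm:ferro}). For every $\epsilon>0$ there are networks with weights in $\{0,1\}$, arbitrarily large depth $L$, and width $w$ polynomial in $L$, such that
\begin{align}
D/\gamma\ \ge\ P^{1-\epsilon}\qquad\text{and}\qquad D/\gamma\ \ge\ w^{(1/2-\epsilon)L}
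\end{align}
for every unfrustrated circuit computing the same function. This holds at every temperature and with any number of auxiliary spins. The main technical idea is to trade temperature for spins without changing the drive, and then to apply a rank argument that does not depend on the number of spins.

Our second main result allows couplings of either sign between all pairs of spins (Theorem~\ref{thm:faithful}). It assumes that the spins are the neurons and that the activations form a ground state, as they do in Moore's construction. For a second family of networks, this again forces $D/\gamma\ge P^{1-\epsilon}$ at zero temperature, with $P$ exponential in $L$.

Section~\ref{sec:practical} extends the first bound to transverse fields and recalls how frustration and extra spins together remove the cost. It also shows that extending the first bound to circuits with even one negative coupling would prove $\mathsf P\not\subseteq\mathsf{NC}^1$.

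\subsection{Other Work}

Geometric scaling is a classical way to embed threshold circuits in symmetric networks; see the survey \cite{sima}. The alternative is to use gadgets on which all correct states have equal energy \cite{whitfield,lucas}. The search for circuits with few auxiliary spins is treated in \cite{martin,geometric}. Known lower bounds involving the size of the weights concern shallow models such as restricted Boltzmann machines \cite{martens,reinhart}. It is also known that some submodular energies cannot be expressed by ferromagnets at zero temperature at all \cite{zivny}. We know of no published superpolynomial bound on coupling strength in either of our settings.

The proof of Theorem~\ref{thm:ferro} draws on several fields. Hazan and Jaakkola \cite{hazan} approximate a log-partition function by a much larger ground state problem. Lemma~\ref{lem:cool} is their construction, with the observation that it preserves the drive. Ferromagnetic ground states are minimum cuts \cite{picard}, and cut values are ranks of sets of vectors \cite{mason,lindstrom}, a fact used for graph compression in \cite{kratsch}. The resulting object is a multilinear secret sharing scheme. The rank method of Razborov and G\'al \cite{razborov,gal} was extended to such schemes in \cite{beimel,khazaei}, and the latter paper obtains exponential bounds for them.

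Our hard function in that theorem is a version of the generation function of Raz and McKenzie \cite{raz}. Its rank analysis follows \cite{robere,pitassi,rezende}; we give a short direct version with the exponent needed to match the path norm. What is new is the reduction from thermal Ising circuits to this method, and the resulting tight bound. Theorem~\ref{thm:faithful} is independent of these ideas. It averages over the familiar gauge transformations of spin glass theory.

\section{The Cost of an Ising Circuit}
\label{sec:setup}

\subsection{What Should Be Measured?}

Let $\Sigma=\{\pm1\}$. An \emph{Ising circuit} consists of a set $X$ of clamped input spins, one output spin $y$, finitely many auxiliary spins $a$, and a Hamiltonian
\begin{align}
H(\sigma)=-\sum_u h_u\sigma_u-\sum_{\{u,v\}}J_{uv}\sigma_u\sigma_v .
\end{align}
We allow an additive constant. The circuit is \emph{ferromagnetic} if all $J_{uv}\ge0$; the fields $h_u$ are always arbitrary. It is \emph{unfrustrated} if it becomes ferromagnetic when some spins are replaced by their negatives. Equivalently, every cycle contains an even number of negative couplings.

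At inverse temperature $\beta\in(0,\infty]$, define the free energy
\begin{align}
F_\beta(x,y)=-\frac1\beta\log\sum_a e^{-\beta H(x,y,a)},\qquad F_\infty(x,y)=\min_a H(x,y,a).
\end{align}

\begin{definition}[Drive and Margin]
The \emph{drive} of a circuit and its \emph{margin} for $f:\Sigma^X\to\Sigma$ are
\begin{align}
D=\sum_{i\in X}\sum_{v\notin X}|J_{iv}|,\qquad
\gamma=\frac12\min_x\big[F_\beta(x,-f(x))-F_\beta(x,f(x))\big].
\end{align}
The circuit \emph{computes} $f$ at $\beta$ if $\gamma>0$.
\end{definition}

This agrees with both notions of solution in \cite{moore}. At $\beta=\infty$, it says that every ground state has the correct output. At finite $\beta$, Moore's worst case correctness is
\begin{align}
\eta:=\min_x f(x)\langle y\mid X=x\rangle=\tanh(\beta\gamma).
\end{align}
A bound $D/\gamma\ge\mu$ therefore gives $\eta\le\beta D/\mu$: either the couplings are strong compared with the temperature, or the signal is faint. Terms of $H$ involving only inputs affect neither $D$, nor $\gamma$, nor the ground states. We delete them when proving lower bounds.

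\subsection{Sign Networks and Their Paths}

A \emph{sign network} of depth $L$ has layers $0,\dots,L$, with the inputs in layer $0$ and a single output in layer $L$. Its \emph{width} is the size of its largest layer. Each non-input neuron computes
\begin{align}
\sigma_v=\sgn A_v(\sigma),\qquad A_v(\sigma)=b_v+\sum_u W_{vu}\sigma_u,
\end{align}
where $u$ ranges over the previous layer. We assume throughout that $|A_v|\ge1$ whenever the network is run on an input. In our examples this holds because every $A_v$ is an odd integer.

The \emph{path norm} $P$ is the sum, over all paths from an input to the output, of the product of the absolute weights along the path \cite{neyshabur}. A circuit is \emph{faithful} to a network if its spins are exactly the neurons and, for every input, the vector of activations is a ground state.

\section{Correspondence Between Drive and Path Norm}

We begin with an informal explanation. Suppose that the couplings into neuron $v$ are scaled by $\lambda_v$. A neuron $u$ then feels a backward field as large as $\sum_v\lambda_v|W_{vu}|$ from the next layer. To resist it, $\lambda_u$ should be at least this large. Iterating from the output back to the inputs adds up the weights of all paths. This reasoning proves no lower bound, since another design might cancel or share the backward fields. It does suggest the following construction.

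\begin{proposition}[Path Norm Gradient]
\label{prop:upper}
Every sign network has a faithful circuit with $D=P$ and zero-temperature margin $\gamma\ge1$. Each coupling is a nonnegative multiple of the corresponding weight.
\end{proposition}

\begin{proof}
Put $\lambda_y=1$, and $\lambda_u=\sum_v\lambda_v|W_{vu}|$ for all other neurons. Let
\begin{align}
H(\sigma)=-\sum_{v\notin X}\lambda_v\sigma_vA_v(\sigma).
\end{align}
Then $D=\sum_{i\in X}\lambda_i=P$. Fix an input with activations $\sigma^*$, and let $\sigma$ differ from $\sigma^*$ on a set $U$ of non-input spins. For each $v\notin X$,
\begin{align}
\sigma_v^*A_v(\sigma^*)-\sigma_vA_v(\sigma)\ \ge\ 2\cdot\mathbf 1[v\in U]-2\sum_{u\in U}|W_{vu}|.
\end{align}
Multiplying by $\lambda_v$ and summing gives
\begin{align}
H(\sigma)-H(\sigma^*)\ \ge\ 2\sum_{u\in U}\Big(\lambda_u-\sum_v\lambda_v|W_{vu}|\Big)=2\cdot\mathbf 1[y\in U].
\end{align}
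So $\sigma^*$ is a ground state and $\gamma\ge1$.
\end{proof}

\section{Unfrustrated Circuits Can Need Exponential Drive at Every Temperature}

Let $f$ be monotone and nonconstant. Consider a nonzero real matrix $M$ whose rows are labelled by inputs $x\in f^{-1}(1)$ and whose columns are labelled by inputs $x'\in f^{-1}(-1)$, with repetitions allowed. Let $M_i$ be the submatrix on the rows with $x_i=1$ and the columns with $x_i'=-1$. By monotonicity, these submatrices cover $M$. Define the \emph{rank measure}
\begin{align}
\mu(f)=\sup_M\frac{\rank M}{\max_i\rank M_i}.
\end{align}

\begin{theorem}
\label{thm:ferro}
\
\begin{enumerate}
\item[(a)] If an unfrustrated circuit computes a nonconstant monotone function $f$ at some $\beta\in(0,\infty]$, then $D/\gamma\ge\mu(f)$.
\item[(b)] For all integers $d,m\ge2$ and $s\ge3$, there is a sign network with weights in $\{0,1\}$, depth $L=2s$, width $w\le ds^2m^{d+1}$ and path norm $P\le((d+1)m^d)^s$, whose function $f$ satisfies
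\begin{align}
\mu(f)\ \ge\ \Big(\frac{m}{ds^2}\Big)^{(d-1)s-d}.
\end{align}
\item[(c)] If $s\ge d\ge4$ and $m\ge(ds^2)^d$, every unfrustrated circuit computing this function, at any temperature and with any number of spins, satisfies
\begin{align}
D/\gamma\ \ge\ P^{\frac{d-3}{d+1}}\qquad\text{and}\qquad D/\gamma\ \ge\ w^{\frac{d-3}{d+2}\cdot\frac L2}.
\end{align}
\end{enumerate}
\end{theorem}

The statement in the introduction follows by fixing $d$ large and taking $m=(ds^2)^d$. Proposition~\ref{prop:upper} gives a ferromagnetic circuit for these networks, so the exponent of $P$ cannot exceed one.

The strategy is to convert a circuit into a family of subspaces, whose total dimension is controlled by the drive and whose target dimension is controlled by the margin. The conversion may increase the number of spins enormously. This does no harm, since that number never enters the bound.

\subsection{Technical Lemmas}

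We first remove the temperature.

\begin{lemma}[Cooling at Constant Drive]
\label{lem:cool}
Let $H$ be ferromagnetic, $\beta<\infty$ and $\epsilon>0$. There is a ferromagnetic circuit $H'$ with the same inputs, output and drive such that $|F'_\infty(x,y)-F_\beta(x,y)|\le\epsilon$ for all $x,y$.
\end{lemma}

\begin{proof}
Let $\xi$ have the logistic law $\mathbb P[\xi\le t]=(1+e^{-\beta t})^{-1}$. For real $p,q$,
\begin{align}
\label{eq:logistic}
-\frac1\beta\log(e^{-\beta p}+e^{-\beta q})=\mathbb E\min(p,q+\xi),
\end{align}
because both sides have the same derivative in $q$ and tend to $p$ as $q\to\infty$. Given $\epsilon'>0$, choose a random variable $\xi'$ with $\mathbb E|\xi-\xi'|\le\epsilon'$ that takes finitely many values $\xi_j$, with probabilities $\pi_j$.

We sum out the original auxiliary spins one at a time. Let $G(\sigma,z)$ be the free energy as a function of the original spins that remain, where $z$ is the next to be summed out. Suppose that $K(\sigma,z,a)$ is ferromagnetic with drive $D$, and that $\min_aK$ is uniformly within $e$ of $G$. Initially this holds with $K=G=H$ and $e=0$. Take a separate copy $(z_j,a_j)$ of $(z,a)$ for each $j$, and set
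\begin{align}
K'=\sum_j\pi_j\Big[K(\sigma,z_j,a_j)+\xi_j\frac{1+z_j}{2}\Big].
\end{align}
This Hamiltonian is ferromagnetic, and its drive is $D$ because $\sum_j\pi_j=1$. For fixed $\sigma$, the copies can be minimized independently. The minimum is therefore within $e+\epsilon'$ of $\mathbb E\min(G(\sigma,-1),G(\sigma,1)+\xi)$. By \eqref{eq:logistic}, this is the free energy with $z$ summed out. Repeating for every auxiliary spin, with $\epsilon'$ small enough, proves the lemma.
\end{proof}

Next we use the representation theorem for gammoids \cite{mason,lindstrom}. It states that, given a finite directed graph and a set $B$ of its vertices, one can assign a real vector to each vertex with the following property. For every vertex set $U$, the dimension spanned by the vectors of $U$ is the maximum number of vertex-disjoint directed paths from $U$ to $B$.

\begin{lemma}[Subspaces from a Ferromagnet]
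\label{lem:spaces}
Suppose a ferromagnetic circuit with integer coefficients computes a nonconstant $f$ at $\beta=\infty$. Then there are subspaces $T$ and $V_i$, $i\in X$, of a finite-dimensional real vector space such that $\dim T=4\gamma$ and $\sum_i\dim V_i\le4D$. Writing $V(x)=\sum_{i:x_i=1}V_i$, they satisfy
\begin{align}
\label{eq:access}
f(x)=1\ \Longrightarrow\ T\subseteq V(x),\qquad f(x)=-1\ \Longrightarrow\ T\cap V(x)=0 .
\end{align}
\end{lemma}

\begin{proof}
Energy differences are even integers, so $\gamma$ is an integer. Add a clamped spin $x_0$ and the term $-\gamma x_0y$. Let $E(x_0,x)$ be the ground state energy of the enlarged system. A wrong output costs at least $2\gamma$ in $H$ and gains at most $2\gamma$ from the new term. Hence
\begin{align}
\label{eq:probe}
E(x_0,x)=F_\infty(x,f(x))-\gamma x_0f(x).
\end{align}

In the variables $\omega_u=(1+\sigma_u)/2$, we have
\begin{align}
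\label{eq:arc}
-J\sigma_u\sigma_v=4J\omega_u(1-\omega_v)-2J\omega_u+2J\omega_v-J.
\end{align}
Build a directed multigraph on the spins, a source $o$ with $\omega_o=1$, and a sink with $\omega=0$. For each coupling $J$, put in $4J$ parallel arcs and apply \eqref{eq:arc} with $u$ as their tail. Direct the arcs away from the clamped end if there is one, and in either common direction otherwise. Then collect the linear term $c\,\omega_v$ of each unclamped spin. Represent it by $c$ arcs from $v$ to the sink if $c\ge0$, and by $|c|$ arcs from $o$ to $v$ otherwise.

The energy now equals the number of arcs from $\{\omega=1\}$ to $\{\omega=0\}$, minus $2\gamma\omega_0$, plus a function of $x$ alone. Let $r(x_0,x)$ be the minimum of this number of arcs over the unclamped spins. By \eqref{eq:probe},
\begin{align}
\label{eq:jump}
r(1,x)-r(-1,x)=2\gamma(1-f(x)).
\end{align}

Let $S$ consist of $o$ and the clamped spins equal to $1$. No arc enters a clamped spin, so moving the other clamped spins to the source side cannot reduce a cut. Thus $r$ is the minimum cut from $S$ to the sink. By Menger's theorem, it is the maximum number of arc-disjoint paths from $S$ to the sink.

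Apply the representation theorem to the directed line graph, with $B$ the set of arcs entering the sink. Then $r$ is the dimension spanned by the vectors of the arcs leaving $S$. Pass to the quotient by the span of the arcs leaving $o$. In this quotient, let $V_i$ and $T$ be spanned by the arcs leaving $i$ and $x_0$ respectively. Counting arcs gives $\sum_i\dim V_i\le4D$ and $\dim T\le4\gamma$. By \eqref{eq:jump}, the difference $\dim(T+V(x))-\dim V(x)$ is $0$ when $f(x)=1$ and $4\gamma$ when $f(x)=-1$. The latter case occurs, so $\dim T=4\gamma$, and \eqref{eq:access} follows.
\end{proof}

The following is the rank inequality for multilinear schemes \cite{beimel,khazaei}. We include its proof over the reals.

\begin{lemma}[Rank Inequality]
\label{lem:rank}
If \eqref{eq:access} holds, then every matrix $M$ as above satisfies
\begin{align}
\dim T\cdot\rank M\ \le\ \sum_i\dim V_i\cdot\rank M_i .
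\end{align}
\end{lemma}

\begin{proof}
For each row $x$, choose linear maps $\phi_{x,i}:T\to V_i$ that sum to the inclusion of $T$, with $\phi_{x,i}=0$ when $x_i=-1$. For each column $x'$, choose a linear map $\psi_{x'}$ from the ambient space to $T$ that is the identity on $T$ and zero on $V(x')$. Then $\sum_i\psi_{x'}\phi_{x,i}$ is the identity on $T$, and its $i$th term vanishes unless $x_i=1$ and $x_i'=-1$.

Consider the linear map sending a family $(\theta_x)_x$ of vectors in $T$ to the family, indexed by $x'$,
\begin{align}
\sum_xM(x,x')\theta_x=\sum_{i:x_i'=-1}\psi_{x'}\Big(\sum_{x:x_i=1}M(x,x')\phi_{x,i}\theta_x\Big).
\end{align}
The left side shows that its rank is $\dim T\cdot\rank M$. On the right, the contribution of $i$ factors through $M_i^{\top}\otimes\mathrm{id}_{V_i}$, and so has rank at most $\dim V_i\cdot\rank M_i$.
\end{proof}

The hard function lives on a pyramid. Its nodes are the integer pairs $(i,j)$ with $0\le i\le s$ and $0\le j\le(d-1)i$. The root is $(0,0)$. For $i<s$, the children of $(i,j)$ are $(i+1,j),\dots,(i+1,j+d-1)$; the nodes with $i=s$ are leaves. Let $\Pi$ be the set of non-root nodes, and put
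\begin{align}
\nu=|\Pi|,\qquad \tau=(d-1)s-d.
\end{align}
For $s\ge3$ we have $1\le\tau\le\nu<ds^2$. For each node $v$, define a function of $z\in\{0,1\}^\Pi$ by
\begin{align}
B_v(z)=(1-z_v)\prod_{u\text{ child of }v}z_u,\qquad\text{with }z_{\mathrm{root}}:=0.
\end{align}
The last lemma combines Cook's pebbling argument \cite{cook} with the link between reversible pebbling and polynomial degree from \cite{rezende}.

\begin{lemma}[A Signed Measure Hiding All Violations]
\label{lem:pebble}
There is $\Lambda:\{0,1\}^\Pi\to\mathbb R$ such that $\sum_z\Lambda(z)=1$ and $\sum_z\Lambda(z)B_v(z)g(z)=0$ for every node $v$ and every $g$ depending on fewer than $\tau$ coordinates.
\end{lemma}

\begin{proof}
A \emph{move} places or removes a pebble on a node of $\Pi$ all of whose children carry pebbles. Let $\mathcal R$ be the family of pebble sets reachable from $\emptyset$ without ever exceeding $(d-1)s$ pebbles. We claim that no member of $\mathcal R$ contains all children of the root.

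Otherwise, follow a sequence of moves to such a set, and stop when every root-to-leaf path first contains a pebble. The last move placed a pebble on a leaf, since pebbling any other node blocks no new path. Some path $(i,j_i)_{0\le i\le s}$ has its only pebble on that leaf.

For each $i<s$, the node $(i,j_i)$ has $d-1$ children off this path. From those to the left, descend to a leaf through leftmost children. From those to the right, descend through rightmost children. A left descent keeps a constant coordinate $j\in[j_i,j_{i+1})$, so the left descents are disjoint and stay strictly left of the path. The right descents behave symmetrically. Each of these $(d-1)s$ descents completes an unpebbled initial segment to a root-to-leaf path, and so contains a pebble. With the leaf, this makes $(d-1)s+1$ pebbles, a contradiction.

The monomials $z_S=\prod_{u\in S}z_u$ form a basis of the functions on $\{0,1\}^\Pi$. Define $\Lambda$ by $\sum_z\Lambda(z)z_S=\mathbf 1[S\in\mathcal R]$. Taking $S=\emptyset$ gives total mass one. It remains to treat $g=z_S$ with $|S|<\tau$. Let $S'$ be $S$ together with the children of $v$. If $v$ is the root, the required sum is $\mathbf 1[S'\in\mathcal R]=0$. Otherwise it is
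\begin{align}
\mathbf 1[S'\in\mathcal R]-\mathbf 1[S'\cup\{v\}\in\mathcal R].
\end{align}
Both sets have size at most $\tau+d=(d-1)s$, and they are equal or differ by one reversible move. So this difference is zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ferro}}

\begin{proof}
\emph{Part (a).} First suppose that the circuit is ferromagnetic. If $\beta<\infty$, apply Lemma~\ref{lem:cool}. Then approximate the coefficients by rationals, keeping the couplings nonnegative, and clear denominators. This produces integer ferromagnets that compute $f$ at zero temperature, with ratios $D/\gamma$ arbitrarily close to the original. Lemmas~\ref{lem:spaces} and~\ref{lem:rank} bound each of these ratios below by $\mu(f)$, which proves the claim. The same reduction and \eqref{eq:access} show that every function computed by a ferromagnet is monotone.

An unfrustrated circuit becomes ferromagnetic after negating some set of spins. Replacing this set by its complement if necessary, we may leave the output unchanged. The new circuit has the same drive and margin, and computes $f$ with some inputs negated. Both that function and $f$ are monotone, so $f$ does not depend on the negated inputs. The ferromagnetic case now applies.

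\medskip
\emph{Part (b): the network.} For a node $v$, let $C_v$ consist of $v$ and its children, omitting the root. A \emph{rule at $v$} is a labelling $r:C_v\to[m]$. There is one input for each rule at each node, and a rule is \emph{active} if its input is $1$. Working up from the leaves, say that a rule $r$ at $v$ \emph{fires} if it is active and $r(u)$ is derivable at $u$ for each child $u$. A label $c$ is \emph{derivable} at $v\in\Pi$ if some rule at $v$ with $r(v)=c$ fires. Let $f=1$ exactly when some rule at the root fires.

Derivability at a leaf is itself an input. Each higher level of the pyramid takes two layers. The first has an AND of $d+1$ signals for each rule. The second has an OR of $m^d$ signals for each node and label, or a single such OR at the root. An AND or OR of $q$ spins is the sign of their sum minus or plus $q-1$, respectively. Copy neurons carry each input to the layer where it is used.

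The depth is $2s$. No layer has more neurons than there are rules, so $w\le ds^2m^{d+1}$. The number of paths into a derivability neuron at height $j$ satisfies $P_0=1$ and $P_j=m^d(dP_{j-1}+1)$, and the same recursion holds at the output. Thus $P\le((d+1)m^d)^s$.

\medskip
\emph{Part (b): the matrix.} Rows are indexed by labellings $p:\Pi\to[m]$. The input of row $p$ activates exactly the rule $p|_{C_v}$ at each $v$, and so has $f=1$.

Columns are indexed by families $\chi$ of colorings $\chi_u:[m]\to\{0,1\}$, $u\in\Pi$. The input of column $\chi$ activates a rule $r$ at $v$ exactly when $B_v$ vanishes on the colors $(\chi_u(r(u)))_{u\in C_v}$. By induction from the leaves, every derivable label has color $1$. Hence no rule at the root fires, and $f=-1$.

With $\Lambda$ from Lemma~\ref{lem:pebble} and $|z|=\sum_uz_u$, put
\begin{align}
Q(z)=(-1)^{|z|}\Lambda(z),\qquad z(p,\chi)=(\chi_u(p(u)))_{u\in\Pi},\qquad M(p,\chi)=Q(z(p,\chi)).
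\end{align}
Fix a row $p_0$. For $\zeta\in\{0,1\}^\Pi$, let $\chi_u^\zeta(c)=\zeta_u\mathbf 1[c=p_0(u)]$. Then
\begin{align}
\sum_\zeta(-1)^{|\zeta|}M(p,\chi^\zeta)=\mathbf 1[p=p_0].
\end{align}
Indeed, for $p=p_0$ the sum is $\sum_\zeta\Lambda(\zeta)$, while if $p(u)\ne p_0(u)$ the terms cancel on summing over $\zeta_u$. Therefore $\rank M=m^\nu$.

Now let input $i$ be a rule $r$ at $v$. In the submatrix $M_i$, every row has $p|_{C_v}=r$ and every column leaves $r$ inactive, so $B_v(z(p,\chi))=1$. Hence $M_i$ is a submatrix of the matrix $M'$ with entries $(QB_v)(z(p,\chi))$. For $U\subseteq\Pi$ with $|U|<\tau$, Lemma~\ref{lem:pebble} gives
\begin{align}
\sum_zQ(z)B_v(z)(-1)^{\sum_{u\notin U}z_u}=\sum_z\Lambda(z)B_v(z)(-1)^{\sum_{u\in U}z_u}=0.
\end{align}
Thus every character in the Fourier expansion of $QB_v$ ignores at least $\tau$ coordinates. Every column of $M'$ is accordingly a sum of functions of $p$, each ignoring some $\tau$ coordinates. Such functions span a space of dimension at most $\binom\nu\tau m^{\nu-\tau}$. We conclude that
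\begin{align}
\mu(f)\ \ge\ \frac{m^\tau}{\binom\nu\tau}\ \ge\ \Big(\frac m{ds^2}\Big)^\tau .
\end{align}

\emph{Part (c).} The assumptions give $\tau\ge(d-2)s$ and $m/(ds^2)\ge m^{1-1/d}$. By (a) and (b), $D/\gamma\ge m^{(d-3)s}$. Since $P\le m^{(d+1)s}$ and $w\le m^{d+2}$, both bounds follow.
\end{proof}

\section{Faithful Circuits Can Need Exponential Drive Despite Frustration}

Negative couplings can cancel a backward field. For example, an antiferromagnetic bond between the two inputs of an AND gate, with suitable fields, gives all correct states of the gate the same energy \cite{whitfield}. One might hope to repair any network by adding such bonds, perhaps between distant layers. Our second main result rules this out.

\begin{theorem}
\label{thm:faithful}
For every odd $k\ge7$ and every $s\ge1$, there is a sign network with weights in $\{-1,0,1\}$, depth $2s$, width at most $(s+1)k^2$ and path norm $P\le(4k)^s$ with the following property. Every faithful circuit with zero-temperature margin $\gamma>0$, whatever its graph and signs, satisfies
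\begin{align}
D/\gamma\ \ge\ (k-4)^s .
\end{align}
In particular, $D/\gamma\ge P^{1-\epsilon}$ once $k$ is sufficiently large in terms of $\epsilon$.
\end{theorem}

The network evaluates a layered majority circuit whose $\pm1$ weights are supplied as inputs. This gives it a large symmetry group. Averaging over the group leaves only two parameters per level, and we show that one of them must grow geometrically.

\begin{proof}
\emph{The network.} Take nodes in levels $0,\dots,s$, with $k_\ell=k$ nodes in level $\ell<s$ and $k_s=1$. Join each node $u$ to each node $v$ of the next level by an edge $e=(u,v)$. The inputs are a spin $z_u$ for each node of level $0$ and a spin $t_e$ for each edge. Writing $r_e=t_ez_u$, the network computes
\begin{align}
z_v=\sgn\sum_{e\text{ into }v}r_e
\end{align}
level by level, and outputs the last of these. Each level takes two layers. The first has two neurons per edge,
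\begin{align}
\label{eq:product}
a_e^\pm=\sgn\big(\pm(t_e+z_u)-1\big)=\tfrac12\big(r_e\pm(t_e+z_u)-1\big).
\end{align}
The second computes $z_v$ using $r_e=a_e^++a_e^-+1$. Copy neurons carry each $t_e$ to the layer where it is used. A layer contains at most $2k^2+(s-1)k^2$ neurons. The path counts satisfy $P_0=1$ and $P_\ell=2k(P_{\ell-1}+1)\le4kP_{\ell-1}$.

\medskip
\emph{Three inequalities.} Let $H$ be faithful. Given arbitrary signs $(t,z)$ on all edges and nodes, set the copy neurons correctly and define $a_e^\pm$ by \eqref{eq:product}. Let $E(t,z)$ be the energy of this configuration. It is a polynomial of degree at most two in the quantities $t_e,z_v,r_e$.

For $e=(u,v)$ put $\rho_e=z_vr_e$, and for $v$ outside level $0$ put $S_v=\sum_{e\text{ into }v}\rho_e$. Call $(t,z)$ \emph{valid} if every $S_v$ is positive. The configuration is then the vector of activations, so $E(t,z)$ is the ground state energy for its input. Let $z^v$ denote $z$ with $z_v$ negated. For valid $(t,z)$,
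\begin{align}
\label{eq:flip}
E(t,z^v)-E(t,z)\ \ge\
\begin{cases}
2\gamma & v\text{ in level }s,\\
0 & v\text{ in levels }1,\dots,s-1,\\
-2D_v & v\text{ in level }0,
\end{cases}
\end{align}
where $D_v=\sum_{u\notin X}|J_{vu}|$. The last case holds because negating input $v$ changes every energy, and hence the ground state energy, by at most $2D_v$.

\medskip
\emph{Averaging.} For any signs $\varepsilon_v$ on the nodes, the gauge transformation
\begin{align}
z_v\mapsto\varepsilon_vz_v,\qquad t_{(u,v)}\mapsto\varepsilon_u\varepsilon_vt_{(u,v)}
\end{align}
fixes every $\rho_e$ and so preserves validity. Permuting the nodes within each level also preserves validity. Let $\bar E$ be the average of $E$ over all gauge transformations and then over all such permutations. These maps take a single-node flip to a single-node flip in the same level. Thus $\bar E$ satisfies \eqref{eq:flip} with $D_v$ replaced by its mean over level $0$, which is at most $D/k$.

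A gauge transformation multiplies $z_v$ and $r_{(u,v)}$ by $\varepsilon_v$, and $t_{(u,v)}$ by $\varepsilon_u\varepsilon_v$. Apart from constants and squares, the only monomials of degree at most two that survive averaging are therefore
\begin{align}
z_vr_e=\rho_e\qquad\text{and}\qquad r_er_{e'}=\rho_e\rho_{e'},
\end{align}
where $e$ and $e'$ both enter $v$. The permutations equalize the coefficients of each type within a level. Hence there are real numbers $\alpha_\ell,\kappa_\ell$ such that
\begin{align}
\bar E=\text{const}-\sum_{\ell=1}^s\ \sum_{v\text{ in level }\ell}\big(\alpha_\ell S_v+\kappa_\ell S_v^2\big).
\end{align}

\emph{The recursion.} Every sign pattern $\rho$ occurs, as we may take $z\equiv1$ and $t=\rho$. Negating $z_v$ negates $\rho_e$ on exactly the edges incident to $v$. Flipping the output in a valid pattern where its sum is $S_v=1$ gives $\alpha_s\ge\gamma$.

Set $\alpha_0=D/k$. Fix $1\le\ell\le s$ and a node $u$ in level $\ell-1$. We flip $u$ in two valid patterns, both with $S_u=1$ if $\ell>1$. In the first, every $v$ in level $\ell$ has $S_v=1$ and $\rho_{(u,v)}=-1$, so the flip raises $S_v$ to $3$. In the second, every such $v$ has $S_v=k$, and the flip lowers it to $k-2$. The averaged inequalities give
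\begin{align}
2\alpha_{\ell-1}-k_\ell\big(2\alpha_\ell+8\kappa_\ell\big)&\ge0,\\
2\alpha_{\ell-1}+k_\ell\big(2\alpha_\ell+4(k-1)\kappa_\ell\big)&\ge0.
\end{align}
Add $k-1$ times the first to twice the second. The terms in $\kappa_\ell$ cancel, leaving
\begin{align}
\alpha_{\ell-1}\ \ge\ k_\ell\,\frac{k-3}{k+1}\,\alpha_\ell .
\end{align}
Since $k_1\cdots k_s=k^{s-1}$, we obtain
\begin{align}
D=k\alpha_0\ \ge\ \Big(\frac{k(k-3)}{k+1}\Big)^s\gamma\ \ge\ (k-4)^s\gamma,
\end{align}
as claimed.
\end{proof}

\section{Practical Concerns: Quantization, Transverse Fields and Frustration}
\label{sec:practical}

A device with $N$ spins and couplings of magnitude at most $J_{\max}$ has $D\le N^2J_{\max}$. Take $d=2$ and $m=4s^2$ in Theorem~\ref{thm:ferro}. The network then has $O(s^9)$ neurons, while $\mu(f)\ge2^{s-2}$. An unfrustrated implementation at inverse temperature $\beta$ has
\begin{align}
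\eta\le\beta N^2J_{\max}2^{2-s}.
\end{align}
At zero temperature, integer coefficients force $\gamma\ge1$, and hence $N^2J_{\max}\ge2^{s-2}$. So an unfrustrated device with a fixed integer range needs exponentially many spins.

Because Theorem~\ref{thm:ferro} ignores the number of spins, it also covers a quantum annealer in thermal equilibrium.

\begin{proposition}[Transverse Fields]
Let $H$ be ferromagnetic with drive $D$, and let $\beta<\infty$. For each input $x$, measure the output in the computational basis in the Gibbs state of
\begin{align}
H(x,\hat\sigma^{\mathrm z})-\sum_{v\notin X}\Gamma_v\hat\sigma_v^{\mathrm x},\qquad \Gamma_v\ge0.
\end{align}
For every nonconstant monotone $f$, the worst case correctness satisfies $\eta\le\tanh(\beta D/\mu(f))$.
\end{proposition}

\begin{proof}
By continuity, assume all $\Gamma_v>0$. By the Suzuki--Trotter formula \cite{suzuki}, the output expectation is the limit as $K\to\infty$ of the mean of $y^{(1)}$ in the classical system
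\begin{align}
\frac\beta K\sum_{j=1}^KH(x,\sigma^{(j)})-\frac12\sum_{v\notin X}\log\coth\Big(\frac{\beta\Gamma_v}K\Big)\sum_{j=1}^K\sigma_v^{(j)}\sigma_v^{(j+1)}
\end{align}
at inverse temperature one, with $j$ taken modulo $K$. This is a ferromagnet with drive $\beta D$. It obeys the stated bound by Theorem~\ref{thm:ferro}(a), or trivially if its margin is not positive. Now let $K\to\infty$.
\end{proof}

Frustration and extra spins together do avoid the cost, by the standard use of binary slack variables \cite{lucas}. Suppose that the weights lie in $\{-1,0,1\}$, the biases are integers of magnitude at most $w$, and the pre-activations are odd. Both of our families have these properties. Put $q=\lceil\log_2w\rceil$, add $q$ spins $a_{v,j}$ per neuron, and take
\begin{align}
H=\sum_{v\notin X}\Big(A_v(\sigma)-2^q\sigma_v-\sum_{j=0}^{q-1}2^ja_{v,j}\Big)^2 .
\end{align}
Every odd integer of magnitude below $2^{q+1}$ has the form $\sum_{j\le q}\pm2^j$, and its sign is that of the leading term. Thus energy zero is attained, and only at the correct activations. All other energies are at least one. The coefficients of the nonconstant terms are $O(w^2)$ and $D/\gamma=O(w^3)$, regardless of depth.

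It is natural to ask whether Theorem~\ref{thm:ferro} survives a small amount of frustration. Even one negative coupling brings us up against a major open problem.

\begin{proposition}[One Negative Coupling]
If $f$ has $n$ inputs and a De Morgan formula with $R\ge1$ leaves, then a circuit with exactly one negative coupling computes $f$ at zero temperature with $D/\gamma=O(n^2R)$.
\end{proposition}

\begin{proof}
For $0\le j\le n$, let $f_j(x)$ be $1$, $f(x)$ or $-1$ according as the number of positive inputs is greater than, equal to or less than $j$. Then $\sum_jf_j(x)=f(x)+\sum_ix_i$.

We use Berkowitz's substitution \cite{berkowitz}. When exactly $j$ inputs are positive, $x_i=-1$ if and only if at least $j$ of the others are positive. Replace each negated variable by this threshold gate to obtain a formula $g_j$. Writing $\mathrm{Th}_j$ for the test that at least $j$ inputs are positive, we have $f_j=\mathrm{Th}_{j+1}\vee(\mathrm{Th}_j\wedge g_j)$. After inserting copy neurons, this is a sign network with nonnegative weights and path norm $O(nR)$.

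Let $H_j$ be its ferromagnetic circuit from Proposition~\ref{prop:upper}, with output $y_j$. Add spins $y$ and $y'$, and set
\begin{align}
H=\sum_jH_j-y\sum_jy_j-y'\sum_ix_i+n\,yy'.
\end{align}
For fixed $x$ and $y$, the minimum is attained with $y'=-y$ and, since each $H_j$ has margin at least one, with $y_j=f_j(x)$. Hence $F_\infty(x,y)$ equals $-yf(x)$ plus a function of $x$. So $\gamma=1$ and $D=O(n^2R)$.
\end{proof}

Our hard functions are computable in polynomial time. A superpolynomial lower bound for them that tolerated one negative coupling would therefore show that $\mathsf P$ does not have polynomial-size formulas.

\section{Conclusions}

The exponential cost of Moore's construction is necessary in the worst case for unfrustrated circuits at every temperature, and for faithful circuits at zero temperature. In both settings the path norm is the correct cost, up to an arbitrarily small loss in the exponent. A general scheme that keeps the activations in the ground state and avoids this cost must add spins, and on some networks with nonnegative weights it must also introduce frustration.

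Several questions remain. In terms of width and depth alone, our bounds for unfrustrated circuits and weights in $\{0,1\}$ leave a gap between $w^{(1/2-\epsilon)L}$ and $w^L$. The averaging in Theorem~\ref{thm:faithful} relies on the ground state conditions being linear in $H$, and we do not know whether the theorem holds when neurons are read through the signs of thermal averages. Finally, $\lceil\log_2w\rceil$ extra spins per neuron suffice for our networks, while having none does not. How many are really needed?

\end{document}
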